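# Tight Randomness–Approximation Tradeoffs for the Improving Multi-Armed Bandits Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the improving multi-armed bandits problem, randomization lowers the best approximation factor from $\Theta(k)$ to $\Theta(\sqrt k)$. We determine how much randomness this takes. When all $k$ reward functions are fixed in advance, the optimal factor with $b$ random bits is $\Theta(\sqrt k+k/2^b)$, so $\frac12\log_2k$ bits suffice. The algorithm of Blum and Ravichandran has a stronger property: only the benchmark arm must be fixed in advance, and the other arms may react to its play. We show that keeping this property takes $\Theta(\sqrt k)$ bits, exponentially more. In general, given $b\ge k^{\Omega(1)}$ bits and the scale of the benchmark arm, the optimal factor against reacting arms is
$$\Theta\Big(\max_{p\ge1}\big(k^p/b^{p(p-1)/2}\big)^{1/(p+1)}\Big).$$
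The same formula holds for algorithms with unlimited randomness that announce their pulls in $b$ batches, even when the scale is unknown.

## 1 Introduction

An improving bandit has $k$ arms, and each arm pays more the more often it has been pulled, with diminishing returns. An algorithm has $T$ pulls and is compared with the best single arm. The arms might be models being trained, technologies being developed, or research groups being funded.

Deterministic algorithms have optimal approximation factor $\Theta(k)$ [PNGK23]. Blum and Ravichandran [BR25] showed that randomized algorithms achieve $O(\sqrt k)$, and no better, when told the final reward $m$ of the best arm. Without $m$ they obtained $O(\sqrt k\log k)$, and Li [Li26] has since removed the logarithm. We ask how far these results can be improved in their use of randomness, the resource that makes them possible.

The algorithm of [BR25] draws a new random arm whenever the current one falls below a line. This uses many random bits, and it has a useful consequence. The recurrence that analyzes the algorithm takes a worst case over the behavior of each suboptimal arm *after* that arm is drawn. So the $O(\sqrt k)$ guarantee needs only the benchmark arm to be fixed in advance. The other arms may choose their rewards while watching the algorithm, as competing groups might adjust their effort after seeing who is funded. We call such instances *reactive*, and the usual instances *oblivious*. The property is easy to lose: Li's probe-and-commit algorithm has factor $\Omega(k)$ on reactive instances (Section 2).

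We find the tradeoff between randomness and approximation in both settings.

**Oblivious instances.** The optimal factor with $b$ random bits is $\Theta(\sqrt k+k/2^b)$, whether or not $m$ and $T$ are known (Theorems 3.1 and 4.1).

**Reactive instances.** Define
$$\Phi(k,b)=\max_{p\in\{1,2,\dots\}}\left(\frac{k^p}{b^{p(p-1)/2}}\right)^{1/(p+1)}.$$
For every fixed $\gamma>0$ and all $b\ge k^\gamma$, the optimal factor with $b$ random bits and known $m$ is $\Theta_\gamma(\Phi(k,b))$ (Theorems 3.3 and 4.5). The exponent has infinitely many regimes, beginning as follows.

| Number of bits | Optimal factor |
|---|---|
| $b\ge k^{1/2}$ | $k^{1/2}$ |
| $k^{1/5}\le b\le k^{1/2}$ | $(k^2/b)^{1/3}$ |
| $k^{1/9}\le b\le k^{1/5}$ | $(k^3/b^3)^{1/4}$ |
| $k^{1/14}\le b\le k^{1/9}$ | $(k^4/b^6)^{1/5}$ |

With $k^{o(1)}$ bits the factor is $k^{1-o(1)}$, so almost all the benefit of randomization disappears.

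**Batches.** The same lower bound applies to algorithms with unlimited randomness that announce their pulls in $b$ batches, as in public funding rounds. We match it without knowing $m$ (Corollary 5.4). Thus an $O(\sqrt k)$ approximation takes $\Theta(\sqrt k)$ batches on reactive instances, whereas two suffice on oblivious ones [Li26]. This also shows that the $\log k$ factor of [BR25] can be removed on reactive instances.

Two gaps remain. When $m$ is unknown, our reactive algorithm uses $O(\log k)$ times more bits than the lower bound requires. We also do not determine the $k^{o(1)}$ saving on reactive instances when $b$ is at most polylogarithmic in $k$.

**Related Work.** The problem was introduced in [HKR16]. Besides the papers above, [BGRS25] gives bounds that depend on the strength of concavity, and [Li26] treats short horizons, unknown curvature and noise. These papers study oblivious instances. To our knowledge, no tradeoff between random bits and approximation was known for this problem. Our lower bounds use the linear-then-flat reward functions of [PNGK23, BR25].

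Online algorithms with few random bits go back to [RWS94], and the comparison of oblivious and adaptive adversaries to [BBKTW94]. Benchmarks that count only the honest part of the input appear in the Byzantine secretary problem [BGSZ20]. Batched stochastic bandits are studied in [PRCS16]. Adaptive adversaries are known to increase the need for randomness in streaming [CS23] and property testing [KLR24]. The closest in technique is [CS23], whose algorithm and lower bound for finding a missing item also recurse into smaller and smaller subsets.

We borrow three standard devices. The first is prediction by halving [Lit88], used against players with short seeds in [BF11]. The second is the row-and-column set system [Mae85]. The third is the replacement of independent samples by a walk on a graph of constant degree [AKS87].

## 2 Preliminaries

A *reward function* is a nondecreasing function $f$ on $\{0,\dots,T\}$ with $f(0)=0$ and nonincreasing increments. In particular, $f(t)/t$ is nonincreasing. The $t$-th pull of arm $i$ pays $f_i(t)$. We assume $k\ge2$. Upper bounds assume $T\ge8k$, and lower bounds hold for every $T$. We write $\log$ for $\log_2$.

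**Definition 2.1.** An *oblivious instance* fixes all $k$ reward functions in advance, and its *benchmark arm* $i^\star$ is an arm of largest total reward. A *reactive instance* fixes only a benchmark arm $i^\star$ and its reward function. An adversary chooses the rewards of the other arms as a function of the history, subject to each arm's rewards being an initial segment of a reward function.

The adversary knows the algorithm but does not see its coins. Let $f^\star$ be the reward function of $i^\star$, let $m=f^\star(T)>0$, and let $OPT=\sum_{t\le T}f^\star(t)\le mT$. An algorithm has *approximation factor* $g$ on a class of instances if its expected reward is at least $OPT/g$ on each of them. In our lower bounds $i^\star$ is always the best arm.

**Definition 2.2.** An algorithm *uses $b$ bits* if it is deterministic given a uniform seed in $\{0,1\}^b$. It *uses $b$ batches* if its pulls form at most $b$ consecutive sequences, each chosen and announced before its first pull. Announcements are part of the history.

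Our algorithms fix a unit of $\tau$ pulls. To pull an arm *for duration* $\delta$ is to pull it $\lceil\delta\tau\rceil$ times. The *value* of a pull is its reward multiplied by $T/(m\tau)$. To *commit* is to spend all remaining pulls on the arm that has paid the largest reward so far.

**Fact 2.3.** From any history, pulling $i^\star$ for duration $\delta$ shows a value of at least $\delta$. If an algorithm commits after at most $T/2$ pulls, having seen largest value $Y$, then its expected reward is at least $OPT\cdot\tau\,\mathbb E[Y]/(2T)$.

*Proof.* The first statement follows from monotonicity and $f^\star(d)\ge md/T$. For the second, at least $T/2$ pulls each pay at least $Ym\tau/T$. ∎

For example, pulling every arm $\lfloor T/(2k)\rfloor$ times and committing has factor at most $8k$. We call this the *uniform algorithm*.

**Example.** Probe-and-commit [Li26] pulls each of $s=\lfloor\sqrt k\rfloor$ random arms $d=\lfloor T/(2s)\rfloor$ times and commits. Choose $i^\star$ uniformly, with $f^\star(t)=t$. Let arms first pulled after $i^\star$ pay the constant $2d$, and let all others pay $0$. The reward is $0$ unless $i^\star$ is sampled, and at most $2dT$ unless it is probed last. The expected reward is therefore at most $(s/k)2dT+OPT/k\le3\,OPT/k$.

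**The tradeoff function.** Fix an integer $r\ge2$. For real $G\ge1$, put
$$\Psi(G)=G\prod_{j\ge0}\max\{1,G/r^j\}=\max_{p\ge1}\frac{G^{p+1}}{r^{p(p-1)/2}},\qquad V(G)=\frac G{\Psi(G)}.$$
Informally, $\Psi(G)$ is the number of arms at which $r$ bits save a factor $G$ over the uniform algorithm. The product formula gives
$$\Psi(G)=sG\,\Psi(G/s)\qquad\text{for }s=\min\{r,G\}.\tag{1}$$

Let $G_0$ solve $\Psi(G_0)=k$. The second formula for $\Psi$ shows that $\Phi(k,r)=k/G_0=1/V(G_0)$. The *depth* $n\ge1$ is the least integer with $G_0\le r^n$. Since $k\ge\Psi(r^{n-1})=r^{(n-1)(n+2)/2}$,
$$n\le1+\sqrt{2\log k/\log r}.\tag{2}$$
For $G\le G_0$, only $n+1$ factors of $\Psi(G)$ can differ from $1$, and two of them equal $G$. Hence
$$\lambda^2\Psi(G)\le\Psi(\lambda G)\le\lambda^{n+1}\Psi(G)\qquad\text{for }1\le G\le\lambda G\le G_0.\tag{3}$$
The maximum defining $\Phi(k,r)$ is attained at $p=n$. So when $r\ge k^{\Omega(1)}$, the depth is bounded, and changing $r$ by a constant factor changes $\Phi$ by a constant factor.

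Finally, define
$$s_j=\min\{r,G_j\},\qquad G_{j+1}=G_j/s_j,\qquad K_j=\Psi(G_j),\qquad V_j=V(G_j).$$
Then $s_j=r$ for $j\le n-2$, while $s_{n-1}=G_{n-1}>1$ and $G_n=K_n=V_n=1$. By (1), for $j<n$,
$$K_j=s_jG_jK_{j+1},\qquad V_j=\frac1{s_jK_{j+1}},\qquad V_{j+1}=G_jV_j.\tag{4}$$

## 3 Lower Bounds

Throughout this section $f^\star(t)=t$, so $OPT\ge T^2/2$. The algorithm may know $m$ and $T$. We start with oblivious instances, where it is enough to count the arms that each seed explores.

**Theorem 3.1.** Every algorithm using $b$ bits has approximation factor at least $\max\{\sqrt k/3,\;k/2^{b+1}\}$ on oblivious instances.

*Proof.* Give every arm the reward function $\min\{t,v\}$. Each seed pulls at most $T/(v+1)$ arms more than $v$ times. If any other arm is replaced by $f^\star$, that seed's run is unchanged and earns at most $Tv$.

Take $v=\lfloor2^bT/k\rfloor$. All seeds together pull fewer than $k$ arms more than $v$ times. Placing $f^\star$ on a remaining arm gives reward at most $2^bT^2/k\le2^{b+1}OPT/k$.

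The other term is the bound of [BR25]. Take $v=\lfloor T/\sqrt k\rfloor$ and place $f^\star$ uniformly at random. The expected reward is at most $OPT/\sqrt k+Tv\le3\,OPT/\sqrt k$. ∎

A reactive adversary can do much more. It predicts which arms the algorithm will explore next, and lets those arms keep growing if $i^\star$ is among them. The following claim limits how often its predictions fail.

**Claim 3.2.** Suppose an algorithm uses $r$ bits or $r$ batches. Given the history, the arm now being pulled, and a list of $k$ reward functions consistent with the history, the adversary can compute a *forecast* of later pulls with the following property. Every run has a set of at most $r$ *exceptional* steps. Every forecast made in that run is correct as long as the rewards follow its list and no exceptional step has occurred since it was made.

*Proof.* For batches, forecast the rest of the current batch. The first step of each batch is exceptional.

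For bits, call a seed consistent with a history if it makes the recorded pulls when given the recorded rewards. Repeatedly forecast the pull chosen by the most consistent seeds, breaking ties by index, and extend the history using the list. Call a step exceptional if the actual pull differs from this plurality choice. Such a step reduces the number of consistent seeds by at least half. The true seed is always consistent, so there are at most $r$ such steps. ∎

**Theorem 3.3.** Let $r\ge2$ and let $n$ be the depth. Every algorithm using $r$ bits, and every algorithm using $r$ batches, has approximation factor at least $\Phi(k,r)/2^{n+3}$ on reactive instances.

*Proof.* Let $v_j=\lfloor TV_j\rfloor$, so $v_0\le\dots\le v_n=T$. For each choice of $i^\star$ we define an adversary. It keeps a level $j$, initially $0$, and a set $U\ni i^\star$, initially all arms. An arm in $U$ pays $t$ on its $t$-th pull. An arm that leaves $U$ at level $j$ is assigned the reward function $\min\{t,v_j\}$.

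Whenever an arm of $U$ is chosen for its $(v_j+1)$-th pull, the adversary does the following before paying.

1. It computes a forecast, using $\min\{t,v_j\}$ for the arms of $U$ and the assigned functions for the rest.
2. It forms a *block* $B$ from the first $\lceil K_{j+1}\rceil$ arms of $U$ to receive a $(v_j+1)$-th pull in the forecast, starting with the current arm. If there are fewer such arms, it takes them all.
3. If $i^\star\notin B$, the arms of $B$ leave $U$.
4. If $i^\star\in B$, the arms of $U\setminus B$ leave $U$. The level then becomes $j+1$, and the current pull is examined again.

At level $j$, each arm of $U$ has been pulled at most $v_j$ times. So the assigned functions agree with past rewards, and this is a valid reactive instance. A run that ends at level $j$ earns at most $Tv_j\le T^2G_j/K_j$.

*Each run forms at most $2s_j$ blocks at level $j$.* By (4), fewer than $1/V_j=s_jK_{j+1}$ arms are pulled more than $v_j$ times. For $j=n-1$, each block is a single such arm and $K_n=1$, which proves the bound.

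For $j<n-1$ we have $s_j=r$. Consider consecutive blocks $B$ and $B'$ of level $j$, formed at steps $t<t'$. The rewards from step $t$ to step $t'-1$ follow the list used at step $t$. Suppose no step in $(t,t']$ is exceptional. Then the forecast is correct through step $t'$, when an arm of $U$ outside $B$ receives its $(v_j+1)$-th pull. So $B$ has full size, and all its arms have been pulled more than $v_j$ times. Blocks of one level are disjoint, so this happens at most $r-1$ times. At most $r$ of the intervals $(t,t']$ contain an exceptional step. Counting the last block as well gives at most $2r$ blocks.

*Few choices of $i^\star$ reach a high level.* Fix the algorithm's coins. The adversary uses $i^\star$ only to decide between steps 3 and 4. So the runs for two choices of $i^\star$ coincide until some block contains exactly one of them.

Consider a set $U$ with which level $j$ begins. Among the choices $i^\star\in U$ whose runs reach level $j+1$, take one that does so last. Every other such choice lies in one of the at most $2s_j$ level-$j$ blocks of that run, and begins level $j+1$ with that block. By induction, the number of choices of $i^\star$ whose runs reach level $j$ is at most
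$$\lceil K_j\rceil\prod_{l<j}2s_l\le2^{j+1}K_j\,\frac{G_0}{G_j}.$$

The reward, summed over all $k$ choices of $i^\star$, is therefore at most
$$\sum_{j=0}^n2^{j+1}K_j\frac{G_0}{G_j}\cdot\frac{T^2G_j}{K_j}\le2^{n+2}G_0T^2\le2^{n+3}G_0\,OPT.$$
This holds for every setting of the coins. Hence some $i^\star$ gives expected reward at most $2^{n+3}(G_0/k)\,OPT$. ∎

**Corollary 3.4.** On reactive instances, an $O(\sqrt k)$ approximation requires $\Omega(\sqrt k)$ bits and $\Omega(\sqrt k)$ batches. With $k^{o(1)}$ bits or batches, the factor is at least $k^{1-o(1)}$.

*Proof.* An algorithm within budget $r$ is also within any larger budget, so for the first statement we may assume $r\ge k^{1/5}$. Then $n\le2$, and the factor is at least $(k^2/r)^{1/3}/32$. For the second statement, (2) gives $2^nG_0\le(2r)^n=k^{o(1)}$. ∎

The adversary against short seeds enumerates all seeds, so that bound is information-theoretic. The adversary against batches is efficient.

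## 4 Upper Bounds

We now match both lower bounds on random bits. The oblivious algorithm needs neither $m$ nor $T$. The reactive algorithms in this section use both, and Section 5 removes that knowledge.

### 4.1 Oblivious Instances

**Algorithm 1 (Row and column).** Let $N$ be the largest power of two with $N\le\min\{2^b,\sqrt k\}$. Place the arms in an $N\times N$ grid, with at most $\kappa=\lceil k/N^2\rceil\le2k/N^2$ arms per cell. Draw $u\in\{1,\dots,N\}$ uniformly, and let $S_u$ be the set of arms in row $u$ or column $u$. Write $t_i$ for the number of pulls of arm $i$ so far.

- On odd steps, pull the arm of $S_u$ with the largest ratio $f_i(t_i)/t_i$. Unpulled arms have ratio $\infty$.
- On even steps, pull the arm that has paid the largest reward so far.

Any two seeds share a cell. So the arms that keep one seed away from $i^\star$ are also available to other seeds, which profit from them.

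**Theorem 4.1.** Algorithm 1 uses $b$ bits and has approximation factor at most $512(\sqrt k+k/2^b)$ on oblivious instances.

*Proof.* Let $\ell_i$ be the largest $t\le T$ with $f_i(t)\ge mt/T$. Arm $i$ has ratio at least $m/T$ exactly when $t_i\le\ell_i$. Let $x_i^u$ be $\min\{t_i,\ell_i\}$ after $\lceil T/2\rceil$ steps with seed $u$, and let $y_u=\max_ix_i^u$. At least $T/8$ even steps remain, and each pays at least $my_u/T$. So seed $u$ earns at least $my_u/8$.

Call $u$ *busy* if $x_i^u<\ell_i$ for some $i\in S_u$. Every $u$ with $i^\star\in S_u$ is busy, since $\ell_{i^\star}=T$. For a busy seed, each odd step among the first $\lceil T/2\rceil$ steps pulls an arm with $t_i\le\ell_i$. All but at most one such pull per arm increases $\min\{t_i,\ell_i\}$. Hence
$$\sum_{i\in S_u}x_i^u\ge T/4-k\ge T/8\qquad\text{for busy }u.$$

Let $w$ be a busy seed with the smallest $y_w$. Let $z_u$ be the maximum of $x_i^w$ over the arms in cells $(w,u)$ and $(u,w)$, or $0$ if there are none. These cells cover $S_w$ as $u$ varies, so $2\kappa\sum_uz_u\ge T/8$.

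We claim that $y_u\ge z_u$ for every $u$. If $u$ is busy, then $y_u\ge y_w\ge z_u$. Otherwise $x_i^u=\ell_i\ge x_i^w$ for all $i\in S_u$, and $S_u$ contains both cells. Thus $\mathbb E[y_u]\ge T/(16\kappa N)\ge TN/(32k)$. The factor is at most $256k/N$, and $N\ge\min\{2^b,\sqrt k/2\}$. ∎

### 4.2 Reactive Instances with $O(\sqrt k)$ Bits

A *shift walk* on $\{0,1\}^q$ is the sequence of windows $w_t=(z_t,\dots,z_{t+q-1})$ of a sequence of fair bits. This is the random walk on the de Bruijn graph. Bits are read only when needed, so each step after the first costs one bit. Each $w_t$ is uniform, and for any fixed $w$,
$$\mathbb P[w_{t+j}=w\mid\text{everything through step }t]\le2^{-\min\{j,q\}}.\tag{5}$$
We apply the stopping rule of [BR25] along this walk.

**Algorithm 2 (Round robin on a shift walk).** The input is a nonempty set $P$ of at most $K$ arms and a budget $\tau$. Let $q=\lceil\log K\rceil$ and $h=\lceil\sqrt K\rceil$, and fix a map from $\{0,1\}^q$ onto $P$.

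For $t=1,\dots,h$, visit the arm labeled $w_t$. The $d$-th pull of a visit *passes* if it pays at least $md/T$, and the visit ends at the first pull that fails. Stop altogether once $\tau$ pulls have passed.

The algorithm makes at most $\tau+h$ pulls and reads at most $q+h-1$ bits. Let $\ell_t$ be the number of passing pulls in visit $t$, or $0$ if the visit is not made.

**Lemma 4.2.** If $i^\star\in P$, then $\mathbb E\big[\sum_t\ell_t^2\big]\ge\tau^2/(40\sqrt K)$.

*Proof.* Fix a label of $i^\star$, and let $H_t$ be the event that $w_t$ equals it. Put $p_j=2^{-\min\{j,q\}}$ and
$$S=\sum_{j=0}^{h-1}\sqrt{p_j}\le\frac1{1-2^{-1/2}}+\frac{h-1}{2^{q/2}}\le\sqrt{20}.$$
Every pull of $i^\star$ passes, so $H_t$ implies $\ell_1+\dots+\ell_t=\tau$. By Cauchy–Schwarz,
$$\tau^2\,\mathbf 1[H_t]\le S\sum_{j=0}^{t-1}\frac{\ell_{t-j}^2}{\sqrt{p_j}}\,\mathbf 1[H_t].$$
By (5), $\mathbb E[\ell_{t-j}^2\mathbf 1[H_t]]\le p_j\,\mathbb E[\ell_{t-j}^2]$. Taking expectations and summing over $t$ gives $\tau^2h2^{-q}\le S^2\,\mathbb E\big[\sum_t\ell_t^2\big]$. Finally, $h2^{-q}\ge1/(2\sqrt K)$. ∎

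**Corollary 4.3.** With known $m$, factor $320\sqrt k$ is achievable on reactive instances using at most $\sqrt k+\log k+1$ bits.

*Proof.* Run Algorithm 2 on all arms with $K=k$ and $\tau=T-h\ge T/2$. Visit $t$ earns at least $m\ell_t^2/(2T)$. ∎

### 4.3 Reactive Instances with Fewer Bits

With fewer bits, we walk on blocks of arms and search recursively inside blocks that show a high value. The adversary can see the walk approaching the block of $i^\star$, and can trigger useless recursive calls just before it arrives. We therefore design the search so that an expensive call must show a high value. The search starts with large blocks, which need few bits. It moves to smaller blocks only after the values it has seen justify the expense.

Fix $\gamma\in(0,1/2]$. In this subsection, constants depend only on $\gamma$, the number $k$ is sufficiently large in terms of $\gamma$, and
$$k^{\gamma/2}\le r\le\sqrt k,\qquad\tau\ge k/r^{1/4}.\tag{6}$$
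By (2), $n=O(1)$. Let $a=2(n+1)$, and let $M$ be the largest power of two with $M^a\le r^{1/4}$. The *cost* of a call is its number of pulls divided by $\tau$, plus its number of random bits divided by $r$. Subcalls are included.

**Algorithm 3 (Search$(P,G)$).** The input satisfies $1\le G\le G_0$ and $|P|\le\Psi(G)$. If $P$ is empty, return. If $G\le\sqrt r$, run Algorithm 2 on $P$ with $K=G^2$ and return.

Otherwise let $s=\min\{r,G\}$. For $\mu=M,M/2,\dots,1$, run the following *phase*.

1. Set $G'=\mu^2G/s$, $h=\lceil s/\mu\rceil$ and $\theta=V(G)/\mu^a$. Let $2^q$ be the least power of two that is at least $2\Psi(G)/\Psi(G')$.
2. Split $P$ as evenly as possible into $2^q$ blocks labeled by $\{0,1\}^q$. Start a new shift walk, and let $B_t$ be the block labeled $w_t$.
3. For $t=1,\dots,h$, *scan* $B_t$ by pulling each of its arms for duration $\theta$. Stop at the first step $t_0$ whose scan shows a value of at least $\theta$. If there is none, call the phase *quiet* and return.
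4. For $t=t_0,\dots,t_0+q-1$, call Search$(B_t,G')$, unless the subcalls of this phase have already cost more than $1$ in total.
5. Return if a value of at least $V(G)$ has been seen during the present call.

We record the properties of these parameters. Since $s>\sqrt r$, we have $1\le G'\le G/r^{1/4}$. So the recursion has depth $O(1)$, and (3) gives
$$V(G')\ge r^{1/4}V(G).\tag{7}$$
Blocks have size at most $\lceil\Psi(G')/2\rceil\le\Psi(G')$, so the subcalls are valid. Also $q=O(\log k)$, so $h\ge2q$.

Next, $\theta\ge V(G_0)/M^a\ge r^{1/4}/k\ge1/\tau$, so rounding at most doubles a duration. By (3) and (1), one scan costs at most
$$2\theta\,\Psi(G')\le2V(G)\Psi(G/s)=2/s.\tag{8}$$

**Lemma 4.4.** There are constants $C,c,\eta>0$ for which the following holds from any history. Let $W$ be the cost of Search$(P,G)$, let $Y\ge0$ be the largest value it sees, and let $V=V(G)$.

(a) In every run, $W\le C\min\{1,(Y/V)^{1/a}\}+r^{-\eta}$.

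(b) If $i^\star\in P$, then $\mathbb E[Y]\ge cV$.

*Proof.* We use induction on the depth of the recursion. It is bounded, so the constants may worsen at each step.

**Base Case.** Here $V=1/G$, there are at most $2G\le2\sqrt r$ visits, and $Y\ge\max_t\ell_t/\tau$. Passing pulls cost at most $\min\{1,2Y/V\}$. Failing pulls and random bits cost $O(r^{-1/2})$. This proves (a). Since $\sum_t\ell_t^2\le\tau\max_t\ell_t$, Lemma 4.2 gives $\mathbb E[Y]\ge V/40$.

**Inductive Assumption.** Both statements hold for all subcalls, with constants $C,c,\eta$.

**Induction for (a).** By (8), the scans of phase $\mu$ cost at most $2h/s\le4/\mu$. Its walk reads at most $h+2q$ bits, which cost at most $3/\mu$. If the last phase executed is $\mu$, these costs sum to at most $14/\mu$ over all phases. If $\mu<M$, then phase $2\mu$ was not quiet, so $Y\ge V/(2\mu)^a$. Thus scans and walks cost at most
$$28\min\{1,(Y/V)^{1/a}\}+14/M,$$
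where $14/M=r^{-\Omega(1)}$.

There are $O(\log^2k)$ direct subcalls. By (7), one that sees only values below $V$ costs at most $Cr^{-1/(4a)}+r^{-\eta}$. Together these cost $r^{-\Omega(1)}$. Any other subcall belongs to the last phase and implies $Y\ge V$. By step 4, the subcalls of a single phase cost at most $C+2$. This proves (a) with new constants.

**Induction for (b).** Let $\varepsilon_\mu$ be the probability that phase $\mu$ is executed and is quiet. We will show that
$$\mathbb E[Y]=\Omega(\mu V\varepsilon_\mu).\tag{9}$$
This suffices. Phase $1$ has $\theta=V$, so every run has either a quiet phase or $Y\ge V$. By (9), Markov's inequality and $\sum_\mu1/\mu\le2$,
$$1\le\mathbb P[Y\ge V]+\sum_\mu\varepsilon_\mu=O(\mathbb E[Y]/V).$$

To prove (9), condition on the history at the start of phase $\mu$. Let $\varepsilon$ be the conditional probability that the phase is quiet, and put $V'=V(G')$. Imagine the walk continuing forever. Let $H_t$ be the event that $i^\star\in B_t$, and let $t^\star$ be the first step at which this happens. Let $F$ be the event that the phase reaches step $t^\star$. A scan of the block of $i^\star$ always shows a value of at least $\theta$, so on $F$ we have $t_0\le t^\star\le t_0+q-1$.

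*We first bound $\mathbb P[F]$ from below.* For $q<t\le h$, let $A_t$ be the event that the first $t-q$ scans show only values below $\theta$. It has probability at least $\varepsilon$. It is determined before any bit of $w_t$ is read, so it is independent of $H_t$. Hence
$$\sum_{q<t\le h}\mathbb P[A_t\cap H_t]\ge\frac{h\varepsilon}{2\cdot2^q}.$$
If $A_t\cap H_t$ occurs, then $t-q<t_0\le t^\star\le t$. So $F$ occurs, and $t=t^\star+j$ for some $0\le j<q$. By (5), applied at the stopping time $t^\star$, the sum above is at most $\mathbb P[F]\sum_{j\ge0}2^{-j}$. Therefore
$$\mathbb P[F]\ge\frac{h\varepsilon}{4\cdot2^q}.\tag{10}$$

*We next show that $\mathbb P[F]=O(\mathbb E[Y]/V')$.* Split $F$ into the event $F_1$ that the subcall at step $t^\star$ is made and the event $F_2$ that it is skipped. The event $F_1$ is determined when that subcall starts, so the inductive assumption gives $\mathbb E[Y]\ge cV'\,\mathbb P[F_1]$.

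On $F_2$, the earlier subcalls of the phase cost more than $1$. Since $\sum_{j\ge1}1/(2j^2)<1$, there is some $1\le j<q$ for which the subcall at step $t^\star-j$ costs at least $1/(2j^2)$. Let $D_j$ count the subcalls of the phase that cost at least $1/(2j^2)$. The cost of a subcall is determined before the walk takes its next step. So (5) and a union bound give
$$\mathbb P[F_2]\le\sum_{1\le j<q}2^{-j}\,\mathbb E[D_j].$$
Step 4 ensures $D_j\le2j^2+1\le3j^2$. If $D_j\ge1$, then part (a) for that subcall, together with $r^{-\eta}\le1/(4q^2)$, gives $Y\ge V'/(4Cj^2)^a$. So in every run $D_j\le3j^2(4Cj^2)^a\,Y/V'$. It follows that
$$\mathbb P[F_2]\le\frac{\mathbb E[Y]}{V'}\sum_{j\ge1}3j^2(4Cj^2)^a\,2^{-j}=O\!\left(\frac{\mathbb E[Y]}{V'}\right).$$

Combining this with (10) gives $\mathbb E[Y]=\Omega(\varepsilon hV'/2^q)$. Since $2^q\le4\Psi(G)/\Psi(G')$,
$$\frac{hV'}{2^q}\ge\frac s\mu\cdot\frac{G'}{4\Psi(G)}=\frac{\mu V}4.$$
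Averaging over the history at the start of the phase proves (9). ∎

**Theorem 4.5.** Fix $\gamma>0$ and let $b\ge k^\gamma$. With known $m$ and $T$, the optimal approximation factor on reactive instances for algorithms using $b$ bits is $\Theta_\gamma(\Phi(k,b))$.

*Proof.* The lower bound follows from Theorem 3.3 and (2). For the upper bound, we may assume $\gamma\le1/2$. The uniform algorithm handles bounded $k$.

For large $k$, let $C'=C+1$, which bounds the cost of any call by Lemma 4.4(a). Set
$$r=\min\{\lfloor b/C'\rfloor,\lfloor\sqrt k\rfloor\},\qquad\tau=\lfloor T/(2C')\rfloor.$$
These satisfy (6). Run Search on all arms with $G=G_0$, then commit. The search uses at most $b$ bits and $T/2$ pulls. By Lemma 4.4(b) and Fact 2.3, the factor is $O(1/V(G_0))=O(\Phi(k,r))$. This is $O(\Phi(k,b))$, because $r=\Theta(\min\{b,\sqrt k\})$ and $\Phi(k,b)=\sqrt k$ for $b\ge\sqrt k$. ∎

## 5 Removing Assumptions

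We now give an algorithm for reactive instances that does not know $m$. It also runs in few batches, so it matches the batch case of Theorem 3.3. Here $r\ge2$ is any integer.

**Main Ideas.** Without $m$, the algorithm can only compare a block with the best reward seen so far. The adversary can double that record logarithmically many times, so keeping every block that doubles it would lose a logarithmic factor. We give each such block a second, longer test. The benchmark arm then raises the record by a large factor, and only $O(n)$ blocks can do that. We keep all of them.

Let $L=2n+1$ and $\tau=\lfloor T/(28L^n)\rfloor$. We assume $\tau V_0\ge1$ until the proof of Theorem 5.3.

**Algorithm 4 (Test twice).** Let $P_0$ be the set of all arms. For $j=0,\dots,n-1$, run the following *level*.

1. Pull each arm of $P_j$ for duration $1/K_j$, and let $y_0$ be the largest value seen. If $P_j$ is empty or $y_0=0$, commit immediately.
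2. Split $P_j$ as evenly as possible into $Q_j$ blocks, where $Q_j$ is the power of two in $[2s_jG_j,4s_jG_j)$.
3. Repeat the following *trial* $\lceil s_j\rceil$ times.
   - Let $y$ be the largest value seen so far at this level. If $y>G_jy_0$, go to step 4.
   - Draw a uniformly random block and pull each of its arms for duration $V_j$.
   - If this shows a value of at least $2y$, pull each arm of the block for a further duration $\sqrt{s_j}\,V_j$. If that shows a value of at least $\sqrt{s_j}\,y$, *mark* the block.
4. Let $P_{j+1}$ be the union of the marked blocks.

Finally, pull each arm of $P_n$ for duration $1$ and commit.

Every test is unchanged when all rewards are rescaled, so the algorithm does not need $m$.

### 5.1 Bounding the Resources

**Lemma 5.1.** In every run, $|P_j|\le L^jK_j$ for all $j$. Algorithm 4 commits after at most $T/2$ pulls. It uses at most $4nr$ batches and $r(2n+\log k)$ bits.

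*Proof.* A trial draws a block only if $y\le G_jy_0$, and $G_j\le s_j^n$. Each mark multiplies the record by at least $\sqrt{s_j}$, so a level has at most $2n+1=L$ marks. Each second test follows a doubling of the record, so a level has at most $1+n\log s_j$ second tests.

If $|P_j|\le L^jK_j$, then by (4) each block has at most $\lceil L^jK_{j+1}/2\rceil\le L^jK_{j+1}$ arms. The size bound follows by induction.

Step 1 of level $0$ takes at most $\tau+k$ pulls. All other durations are at least $V_0\ge1/\tau$, so rounding at most doubles them. Recall that $K_{j+1}V_j=1/s_j$. Apart from the extra $k$ pulls, level $j$ therefore takes at most
$$2L^j\tau\left(1+\frac{\lceil s_j\rceil}{s_j}+\frac{1+n\log s_j}{\sqrt{s_j}}\right)\le2L^j\tau(3+L)\le4L^{j+1}\tau$$
pulls. Including $P_n$, the total is at most $k+7L^n\tau\le T/2$.

Each level uses at most $1+2r$ batches, and the ending uses two more. The number of bits is at most
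$$r\sum_{j<n}\log Q_j\le r\sum_{j<n}\log\frac{4K_j}{K_{j+1}}=r(2n+\log k).\qquad∎$$

### 5.2 The Approximation Guarantee

**Lemma 5.2.** Let $Y$ be the largest value seen before committing. Conditioned on any history at the start of level $j\le n$ with $i^\star\in P_j$, we have $\mathbb E[Y]\ge8^{j-n}V_j$. Here level $n$ means the final pulls of $P_n$.

*Proof.* We use downward induction on $j$. For $j=n$, the statement follows from Fact 2.3.

Let $j<n$. If level $j$ shows a value above $V_j/2$ with probability at least $1/2$, then $\mathbb E[Y]\ge V_j/4$ and we are done. Suppose it does not.

Fact 2.3 gives $G_jy_0\ge G_j/K_j=V_j$, so the level cannot end early while $y\le V_j/2$. Hence each trial is reached with $y\le V_j/2$ with probability at least $1/2$. Such a trial draws the block of $i^\star$ with probability $1/Q_j$. In that case the first test shows a value of at least $V_j\ge2y$, the second shows at least $\sqrt{s_j}\,V_j$, and the block is marked.

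These events are disjoint for different trials, since the record is at least $V_j$ afterwards. Therefore
$$\mathbb P[i^\star\in P_{j+1}]\ge\frac{s_j}{2Q_j}\ge\frac1{8G_j}.$$
By induction and (4), $\mathbb E[Y]\ge8^{j+1-n}V_{j+1}/(8G_j)=8^{j-n}V_j$. ∎

**Theorem 5.3.** Let $r\ge2$ and let $n$ be the depth. Without knowing $m$, factor $112(16n+8)^n\,\Phi(k,r)$ is achievable on reactive instances using at most $4nr$ batches and $r(2n+\log k)$ bits.

*Proof.* If $\tau V_0\ge1$, run Algorithm 4. We have $\tau\ge T/(56L^n)$, so the two lemmas and Fact 2.3 give factor at most $112(8L)^n/V_0$. Otherwise $2\Phi(k,r)\ge\tau+1\ge8k/(28L^n)$. Then the uniform algorithm has factor at most $8k\le56L^n\Phi(k,r)$. ∎

**Corollary 5.4.** The following hold on reactive instances, whether or not $m$ is known.

(a) With no limit on bits or batches, the optimal factor is $\Theta(\sqrt k)$.

(b) For fixed $\gamma>0$, the optimal factor with $b\ge k^\gamma$ batches is $\Theta_\gamma(\Phi(k,b))$.

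(c) If $(\log k)^{\omega(1)}\le b\le k^{o(1)}$, the optimal factor with $b$ bits, and also with $b$ batches, is
$$k\cdot\exp\Big(-(1+o(1))\sqrt{2\ln k\,\ln b}\Big).$$

*Proof.* For (a), use Theorem 5.3 with $r=\lceil\sqrt k\rceil$, so that $n=1$, and the $\sqrt k/3$ bound of Theorem 3.1, whose proof does not use the limit on bits. For (b), use Theorem 3.3, and Theorem 5.3 with $r$ a sufficiently small constant multiple of $b$.

For (c), use Theorem 3.3 with $r=b$, and Theorem 5.3 with $r$ a sufficiently small constant multiple of $b/\log k$. In both cases $\ln r=(1+o(1))\ln b$. From $r^{n-1}<G_0\le r^n$ and $k=G_0^{n+1}r^{-n(n-1)/2}$ we get $\ln k=(n^2/2+O(n))\ln r$. So $n\to\infty$ and
$$\ln G_0=(1+o(1))\,n\ln r=(1+o(1))\sqrt{2\ln k\,\ln b}.$$
Both bounds are within a factor $\exp(O(n\ln n))$ of $k/G_0$. By (2), $\ln n=o(\ln r)$, so this factor is $G_0^{o(1)}$. ∎

### 5.3 Unknown Horizon

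As in [BR25], we can run the algorithm with horizons $T'=8k,16k,32k,\dots$ until time expires.

**Lemma 5.5.** Without knowing $m$ or $T$, the factor in Theorem 5.3 is achievable up to a factor of $16$. The numbers of bits and batches grow by a factor $O(\log(T/k))$.

*Proof.* The last completed run has $T'\ge T/4$. Its analysis uses only Fact 2.3, which holds from any history. If $g$ is the factor in Theorem 5.3, that run earns at least $T'f^\star(T')/g\ge mT/(16g)$ in expectation. There are $O(\log(T/k))$ runs. ∎

## A Maximum Reward Objective

Suppose the algorithm is scored by its largest single reward and compared with $m=f^\star(T)$. On oblivious instances, take $i^\star$ to be an arm maximizing $f_i(T)$. All the tradeoffs above hold for this objective too.

### A.1 Lower Bounds

In Theorem 3.1, an unchanged run never sees a reward above $v$. In Theorem 3.3, a run ending at level $j$ never sees a reward above $v_j$. No reward exceeds $m=T$. The same counting therefore gives factors of at least $\max\{\sqrt k/2,\;k/2^b\}$ and $\Phi(k,r)/2^{n+2}$, respectively.

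### A.2 Upper Bounds

Each upper bound proof shows that the expected total reward is at least $mT/g$, where $g$ is the stated factor. None uses the assumption that $i^\star$ has the largest total reward. The largest single reward is at least the average reward, so its expectation is at least $m/g$.
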